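\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\e}{\varepsilon}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title[Optimal mixture approximations for conditioned heavy tails]
{Optimal mixture approximations for heavy tailed random variables conditioned on a large sum}
\author{Claude}
\date{Autonomous unpublished manuscript}
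\subjclass[2020]{Primary: 60F10; Secondary: 60G09, 60B10}

\begin{abstract}
Take $n$ i.i.d.\ integer-valued random variables with regularly varying probabilities and balanced tails of index $\alpha$. Condition their centred sum to equal a value $x$ in the big jump regime, and remove the largest summand. The remaining summands are known to be almost independent. We determine how far this approximation can be improved. If the slowly varying part is smooth, the total variation distance to the closest mixture of $k$ i.i.d.\ laws has order $\e^{2k}+\e\,n\P(X_1>x)$, where $\e$ is an explicit measure of the fluctuations of the sum relative to $x$. No mixture, finite or not, beats the second term. For $\alpha\neq1$, no choice of the slowly varying part gives a better order throughout $[x,2x]$. If the sum is instead conditioned to exceed $x$, the best approximation with an independent big jump has error of order $\e$, and for $\alpha>1$ we find the optimal constant.
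\end{abstract}

\maketitle

\section{Introduction and setting}

Let $S_n=X_1+\dots+X_n$ be a sum of i.i.d.\ random variables with law $\mu$. Conditioning on a rare value of $S_n$ makes the summands dependent, and a basic task of large deviation theory is to describe them by independent variables all the same. In a regular exponential family, any $o(n)$ of the summands resemble a sample from a tilted law. Diaconis and Freedman \cite{DF88} found the size of the error.

For heavy tails, the deviation is produced by one big jump, see \cite{DDS,Berger}. We call the other $n-1$ summands the \emph{bulk}. Following work on finite-dimensional marginals \cite{GSS} and on fixed $n$ \cite{FLS}, Armend\'ariz and Loulakis \cite{AL09,AL11} proved that the law of the whole bulk approaches $\mu^{\otimes(n-1)}$ in total variation. They also showed that, given $S_n>x$, the big jump becomes independent of the bulk. Berger, Birkner and Yuan \cite{BBY} located the boundary of this regime. These theorems are stated without a rate.

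Rates were given by Vogel \cite[Theorems 2.5 and 2.7]{Vogel}, for both $\{S_n>x\}$ and $\{S_n=x\}$. For the first event, he modifies the law of the big jump to allow for the fluctuations of the bulk. For the symmetric zeta law with tail index $3/2$ and $x$ of order $n$, his bound on the distance is $n^{-1/10+o(1)}$. The later error estimates in \cite{IT} concern the probability of the deviation and not the conditional law.

Vogel's modification raises a question: how much can be gained by adapting the approximating law to $n$ and $x$? We answer it by optimising over \emph{all} laws with a given independence structure. We are not aware of earlier lower bounds for this problem. We work with integer-valued variables with regularly varying probabilities and balanced tails of index $\alpha>0$, in the same range of $x$ as \cite[Theorem 2.1]{Vogel}. The answer involves two small quantities. One is $\lambda=n\P(X_1>x)$. The other, $\e$, is of order $\lambda$ for $\alpha<1$ and of order $a_n/x$ for $\alpha>1$, where $a_n$ is the scale of the central limit theorem.

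Our main result concerns conditioning on the value of the sum. If the slowly varying part of $\mu$ is smooth, the distance from the bulk to the closest mixture of $k$ i.i.d.\ laws has order
\begin{equation}\label{eq:intro}
\e^{2k}+\e\lambda\,,
\end{equation}
and no mixture of i.i.d.\ laws comes closer than a constant times $\e\lambda$. By comparison, $\mu^{\otimes(n-1)}$ is at distance of order $\e$. Hence the best i.i.d.\ law squares the error, and each further component gains a factor $\e^2$ until the barrier $\e\lambda$ is reached. For $\alpha\ne1$, we also show that no slowly varying part, however irregular, improves on \eqref{eq:intro} throughout an interval $[x,2x]$.

Conditioning on an exceedance behaves differently. Here, without any smoothness assumption, every law under which the big jump is independent of the bulk has error at least of order $\e$. The original approximation of \cite{AL11} attains this order, and for $\alpha>1$ it attains the best constant.

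The two terms in \eqref{eq:intro} have different origins. A bulk whose centred sum is $sx$ receives a weight close to $(1-s)^{-1-\alpha}$, which is a Gamma mixture of exponential tilts. With $k$ tilts one can reproduce its Taylor coefficients below order $2k$, and no more. This gives $\e^{2k}$. The second term comes from configurations in which the second largest summand is of order $x$. There the other summands must keep their sum below a threshold, and this creates a negative dependence which no mixture of i.i.d.\ laws can imitate.

Several ideas that we use have precedents. Moment matrices detect the number of components of a mixture in \cite{Lindsay}. For Gaussian mixtures, \cite{MWY} combines moment matching with lower bounds from low rank. Negative dependence is the classical obstruction to finite de Finetti theorems \cite{DF80}. Tilting a truncated heavy tailed law is used in \cite{CG} to describe finite size effects in condensation.

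We write $f\lesssim g$ if $f\le Cg$ for all large $n$, and $f\asymp g$ if $f\lesssim g\lesssim f$. Positive constants $c,C$ may depend on $\mu$ and on fixed parameters such as $k$. The total variation distance is $\norm{P-Q}=\sup_A|P(A)-Q(A)|$.

\section{Results}

Let $\mu$ be a law on $\Z$, and write $p(y)=\P(X_1=y)$ and $G(x)=\P(X_1>x)$. We assume throughout that, for some $\alpha>0$ and some slowly varying function $L>0$,
\begin{equation}\label{eq:H}
p(y)=L(y)y^{-1-\alpha}\ \text{ for large }y\in\N,\qquad
\lim_{x\to\infty}\frac{\P(X_1<-x)}{G(x)}\in[0,\infty)\ \text{ exists}.
\end{equation}
The first formula also defines $p(y)$ for large real $y$. We call $L$ \emph{smooth} if it is infinitely differentiable near infinity and $y^jL^{(j)}(y)/L(y)\to0$ for every $j\ge1$. Constants and powers of the logarithm are examples.

We use the standard norming. For $\alpha<2$, let $n\P(|X_1|>a_n)\to1$. For $\alpha\ge2$, let $a_n\to\infty$ satisfy $n\E[(X_1-\E X_1)^2;\,|X_1-\E X_1|\le a_n]\sim a_n^2$. Let $b_n$ equal $0$, $n\E[X_1;|X_1|\le a_n]$ or $n\E X_1$ according as $\alpha<1$, $\alpha=1$ or $\alpha>1$. Then $(S_n-b_n)/a_n$ converges in law to a stable variable $Z$, which has mean zero if $\alpha>1$. We assume throughout that $x=x_n$ satisfies
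\begin{equation}\label{eq:range}
\frac{x}{a_n}\to\infty\quad\text{if }\alpha<2,\qquad\qquad
\frac{x}{a_n\sqrt{\log n}}\to\infty\quad\text{if }\alpha\ge2 .
\end{equation}
Our bounds are expressed through
\begin{equation}
\delta=\frac{a_n}{x},\qquad \lambda=nG(x),\qquad \e=\delta+\int_\delta^1 nG(tx)\dd t .
\end{equation}
All three tend to zero, and $\delta+\lambda\lesssim\e$. By Karamata's theorem, $\e\asymp\lambda$ if $\alpha<1$ and $\e\asymp\delta$ if $\alpha>1$. If $\alpha=1$, both $\e$ and $\lambda$ equal $\delta^{1+o(1)}$, and $\e\asymp\delta\log(1/\delta)$ when $L$ is constant.

As in \cite{AL11,Vogel}, let $T$ exchange the first maximal coordinate of a vector with its last coordinate. For $x+b_n\in\Z$, let $\beta_{x,n}$ be the law of the first $n-1$ coordinates of $T(X_1,\dots,X_n)$ given $S_n-b_n=x$. The last coordinate is determined by the others, so the distance studied in \cite[Theorem 2.7]{Vogel} is $\norm{\beta_{x,n}-\mu^{\otimes(n-1)}}$. For $k\in\N$, set
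\begin{equation}
d_k(x,n)=\inf_\Lambda\Big\lVert\beta_{x,n}-\int\pi^{\otimes(n-1)}\,\Lambda(\mathrm{d}\pi)\Big\rVert ,
\end{equation}
where $\Lambda$ runs over the probability measures on the set of laws on $\Z$ that are supported on at most $k$ points. Define $d_\infty(x,n)$ in the same way, with no restriction on the support. Both the weights and the components may depend on $x$ and $n$.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:H} and \eqref{eq:range}, and let $L$ be smooth. For every $\alpha>0$ and every fixed $k\in\N$,
\begin{equation}
d_k(x,n)\asymp\e^{2k}+\e\lambda\qquad\text{and}\qquad d_\infty(x,n)\gtrsim\e\lambda .
\end{equation}
Moreover, $d_\infty(x,n)\asymp\e\lambda$ if $\alpha<2$, or if $\alpha\ge2$ and $x\ge n^{1/2+\eta}$ for some fixed $\eta>0$.
\end{theorem}

The mixtures that attain these orders are explicit. For $k=1$ and $b_n=0$, one takes the i.i.d.\ law with marginal
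\begin{equation}
\pi(y)=\P\big(X_1=y\,\big|\,X_1+X_2=x,\ X_1<X_2\big).
\end{equation}
In words, each summand of the bulk is sampled as if it were alone with the big jump.

Next, we show that an irregular choice of $L$ does not help.

\begin{theorem}\label{thm:anyL}
Assume \eqref{eq:H} and \eqref{eq:range}, with $L$ arbitrary. For every $\alpha>0$ and every fixed $k\in\N$,
\begin{equation}
d_\infty(x,n)\gtrsim(\delta+\lambda)\lambda
\qquad\text{and}\qquad
\max_{x'\in[x,2x]\cap(x+\Z)}d_k(x',n)\gtrsim\delta^{2k}.
\end{equation}
In particular, if $\alpha\ne1$, the maximum is $\gtrsim\e^{2k}+\e\lambda$.
\end{theorem}

We turn to exceedances. Let $\Pi_{x,n}$ be the law of $T(X_1,\dots,X_n)$ given $S_n-b_n>x$, and let $\nu_x$ be the law of $X_1$ given $X_1>x$.

\begin{theorem}\label{thm:tail}
Assume \eqref{eq:H} and \eqref{eq:range}, with $L$ arbitrary. For every $\alpha>0$,
\begin{equation}\label{eq:tail}
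\e\lesssim\inf_{Q,\nu}\norm{\Pi_{x,n}-Q\otimes\nu}\le\norm{\Pi_{x,n}-\mu^{\otimes(n-1)}\otimes\nu_x}\lesssim\e ,
\end{equation}
where the infimum is over all laws $Q$ on $\Z^{n-1}$ and $\nu$ on $\Z$. If $\alpha>1$, both middle terms are asymptotic to
\begin{equation}
\frac{\alpha}{2}\,\E|Z|\,\frac{a_n}{x}.
\end{equation}
\end{theorem}

\begin{example}
Let $p(y)=|y|^{-5/2}/(2\zeta(5/2))$ for $y\ne0$, and let $x\asymp n$. Then $\e\asymp n^{-1/3}$ and $\lambda\asymp n^{-1/2}$. Given $S_n>x$, the bound $n^{-1/10+o(1)}$ of \cite[Example 2.6]{Vogel} can be improved to order $n^{-1/3}$ and no further, whichever independent big jump is used. Given $S_n=x$, the best i.i.d.\ law for the bulk has error of order $n^{-2/3}$. Two components give order $n^{-5/6}$, and no mixture of i.i.d.\ laws does better.
\end{example}

\begin{remark}
In \cite{Vogel}, the big jump has law $\nu_{x-\omega_n}$ with $\omega_n/a_n\to\infty$ and $\omega_n/x\to0$. We have $\norm{\nu_{x-\omega_n}-\nu_x}\sim\alpha\omega_n/x$. For $\alpha>1$, Theorem \ref{thm:tail} and the triangle inequality show that this choice has error asymptotic to $\alpha\omega_n/x$, which is of larger order than the optimum.
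\end{remark}

\begin{remark}
Two cases are not settled here. For $\alpha\ge2$ and $x=n^{1/2+o(1)}$, Theorem \ref{thm:main} gives the order of every $d_k$, but no matching upper bound for $d_\infty$. For $\alpha=1$ and non-smooth $L$, Theorem \ref{thm:anyL} matches \eqref{eq:intro} only up to a factor $\delta^{o(1)}$.
\end{remark}

\section{An application}

Consider the zero-range process with $N$ particles on a ring of $n$ sites, in which a site holding $j\ge1$ particles emits one at rate $1+(1+\alpha)/j$, where $\alpha>1$. Its stationary law is $\mu^{\otimes n}$ conditioned on $S_n=N$, with
\begin{equation}
p(y)\propto\frac{\Gamma(y+1)}{\Gamma(y+\alpha+2)},\qquad y\ge0 .
\end{equation}
The mean of $\mu$ is the critical density $1/(\alpha-1)$, see \cite{GSS}. Above this density, one site carries a condensate and the other sites form the bulk.

\begin{proposition}
Let $N/n$ converge to a finite limit larger than $1/(\alpha-1)$, and put $x=N-n/(\alpha-1)$. Then the distances have the following orders.
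\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|ccc}
 & d_1 & d_k,\ k\ge2\text{ fixed} & d_\infty\\ \hline
1<\alpha<2 & n^{2/\alpha-2} & n^{1/\alpha-\alpha} & n^{1/\alpha-\alpha}\\
\alpha=2 & n^{-1}\log n & n^{-3/2}\sqrt{\log n} & n^{-3/2}\sqrt{\log n}\\
\alpha>2 & n^{-1} & n^{-k}+n^{1/2-\alpha} & n^{1/2-\alpha}
\end{array}
\]
In particular, for $\alpha>2$ the least $k$ with $d_k\asymp d_\infty$ is $\lceil\alpha-1/2\rceil$.
\end{proposition}

\begin{proof}
The function $y^{1+\alpha}\Gamma(y+1)/\Gamma(y+\alpha+2)$ is analytic in the right half-plane and tends to $1$ there as $|y|\to\infty$, by Stirling's formula. Cauchy's estimates show that $L$ is smooth. We have $x\asymp n$ and $\lambda\asymp n^{1-\alpha}$. In the three cases, $a_n$ has order $n^{1/\alpha}$, $\sqrt{n\log n}$ and $\sqrt n$. Now apply Theorem \ref{thm:main}.
\end{proof}

For occupation numbers much smaller than $x$, the components constructed below behave like grand-canonical laws with fugacities $e^{\tau_l/x}>1$, where $\tau_1,\dots,\tau_k$ tend to the zeros of the Laguerre polynomial $L_k^{(\alpha)}$. For $k=1$ the fugacity is about $1+(1+\alpha)/x$, the rate at which the condensate emits particles. This agrees with the current matching heuristic of \cite{CG}.

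\section{Proofs}

\subsection{Technical preliminaries}\label{sec:prelim}

Let $n$ be large, and put
\[
m=n-1,\qquad \bar b=b_n/n,\qquad u_i=(X_i-\bar b)/x,\qquad s=u_1+\dots+u_m .
\]
We also regard $u_i$ and $s$ as functions on $\Z^n$. The symbols $\P$ and $\E$ refer to the unconditioned law. Note that $|\bar b|\le a_n^{o(1)}$. For real $y$, write $\hat y=|y|\wedge1$.

We use the uniform convergence theorem, Potter's bounds and Karamata's theorem \cite[Section 1.5]{BGT}. They give $xp(x)\sim\alpha G(x)$ and $\P(|u_1|>t)\asymp G(tx)$ for $t\ge\delta$.

If $r/n$ has a limit in $(0,1]$, then $(u_1+\dots+u_r)/\delta$ converges to a stable law whose density is bounded, continuous, and positive on $(0,\infty)$. Since $\mu$ has span one, Gnedenko's local limit theorem \cite[\S50]{GK} gives, for each fixed $K$,
\begin{equation}\label{eq:llt}
\sup_{j\in\Z}\P(S_r=j)\lesssim\frac1{a_n},\qquad
\P(S_r=j)\gtrsim\frac1{a_n}\quad\text{for }j\in\Z\text{ with }a_n\le j-r\bar b\le Ka_n .
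\end{equation}
The convergence criterion for triangular arrays \cite[\S25]{GK} gives
\begin{equation}\label{eq:trunc}
n\P(|u_1|>\delta)\lesssim1,\qquad
n\big|\E[u_1;|u_1|\le\delta]\big|\lesssim\delta,\qquad
n\E[u_1^2;|u_1|\le\delta]\lesssim\delta^2 .
\end{equation}
Integration by parts shows that $n\E[\hat u_1;|u_1|>\delta]\lesssim\e$. Therefore
\begin{equation}\label{eq:trunc2}
n\big|\E[u_1;|u_1|\le t]\big|\lesssim\e,\qquad n\E[u_1^2;|u_1|\le t]\lesssim t\e\qquad\text{for }\delta\le t\le1 .
\end{equation}

We need two inequalities for independent variables $Y_i$. If $Y_i\le t$ and $\sum\E Y_i^2\le v$, where $t>0$, Bennett's inequality \cite[Theorem 2.9]{BLM} implies
\begin{equation}\label{eq:bennett}
\P\Big(\sum(Y_i-\E Y_i)\ge y\Big)\le\Big(1+\frac{ty}{v}\Big)^{-y/(2t)},\qquad y>0 .
\end{equation}
If $Y_i\ge0$ and $j\ge1$, Rosenthal's inequality \cite{Rosenthal} states that $\E(\sum Y_i)^j\le C_j\big[(\sum\E Y_i)^j+\sum\E Y_i^j\big]$.

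The first lemma separates the largest of $|u_1|,\dots,|u_m|$ from the rest. Let $*$ be the first index $i\le m$ that maximises $|u_i|$, and set
\[
R_i=|s-u_i|+\Big(\sum_{l\le m,\ l\ne i}u_l^2\Big)^{1/2},\qquad R=R_*,\qquad U=\hat u_*+\hat R .
\]
Then $\hat s\le U$ and $\hat R_i\le3U$. Put $\m_0=1$ and $\m_j=\e^j+\int_\delta^1t^{j-1}nG(tx)\dd t$ for real $j\ge1$. By Potter's bounds and $nG(a_n)\lesssim1$,
\begin{equation}\label{eq:mj}
\m_j\lesssim\e^j\quad\text{if }j=1\text{ or }j<\alpha,\qquad\qquad \m_j\lesssim\e^j+\lambda\quad\text{if }j>\alpha .
\end{equation}

\begin{lemma}\label{lem:moments}
For $i\in\{0,1,2\}$ and $j\ge1$, we have $\E[\hat R^iU^j]\lesssim\m_i\m_j$.
\end{lemma}

\begin{proof}
All sums run over $l\le m$. Let $v_l=\hat u_l\1\{|u_l|>\delta\}$, $V=\sum v_l$, $V'=V-v_*$ and
\[
\rho=\delta+\Big|\sum u_l\1\{|u_l|\le\delta\}\Big|+\Big(\sum u_l^2\1\{|u_l|\le\delta\}\Big)^{1/2}.
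\]
Then $\hat R\le\rho+2V'$ and $U\le3(\rho+V)$. Rosenthal's inequality gives $\E V^j\lesssim\m_j$.

Given $(v_l)_l$, the variables $u_l$ with $v_l=0$ are i.i.d.\ and bounded by $\delta$. By \eqref{eq:trunc}, they have mean $O(\delta/n)$ and second moment $O(\delta^2/n)$. Applying \eqref{eq:bennett} to $\pm u_l$ and to $u_l^2$, we see that each conditional moment of $\rho/\delta$ is bounded by a constant. This handles all terms that contain $\rho$.

It remains to bound $\E[V'^{\,i}V^j]$ for $i=1,2$. If none of $l_1,\dots,l_i$ equals $*$, then $V\le3\sum_{l\notin\{l_1,\dots,l_i\}}v_l$. Hence
\[
V'^{\,i}V^j\le3^j\sum_{l_1,\dots,l_i}v_{l_1}\cdots v_{l_i}\Big(\sum_{l\notin\{l_1,\dots,l_i\}}v_l\Big)^j .
\]
By independence, the right side has mean at most $3^j\,\E V^i\,\E V^j$.
\end{proof}

The second lemma disposes of configurations without a big jump. Its proof is the usual dyadic decomposition, as in \cite{Berger,Vogel}.

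\begin{lemma}\label{lem:nojump}
Let $M=\max_{i\le n}u_i$. For $K\ge1$ and $\eta=1/(8K)$,
\[
\P(S_n-b_n=x,\ M\le\eta)\lesssim\e^Knp(x),\qquad \P(S_n-b_n>x,\ M\le\eta)\lesssim\e^K\lambda .
\]
\end{lemma}

\begin{proof}
Let $\Delta(t)=\max_{j\le n}\P(u_1+\dots+u_j\ge1/2,\ \max_{i\le j}u_i\le t)$. On this event, the variables $Y_i=u_i\1\{-(t\vee\delta)\le u_i\le t\}$, $i\le j$, have sum at least $1/2$. Since $Y_i\le u_i\1\{|u_i|\le t\vee\delta\}$, the sum of their means is at most $C\e\le1/4$. Thus \eqref{eq:trunc}, \eqref{eq:trunc2} and \eqref{eq:bennett} give
\[
\Delta(t)\le(C\e)^{1/(8t)}\quad\text{for }\delta\le t\le1,\qquad \Delta(t)\le e^{-c/t}\quad\text{for }\delta^2\le t\le\delta .
\]
For $0<t\le1$, we have $\sup_{t'>t/2}\P(u_1=t')\lesssim t^{-\alpha-2}p(x)$ and $\P(u_1>t/2)\lesssim t^{-\alpha-2}G(x)$. Indeed, this is Potter's bound if $tx\ge4|\bar b|+C$, and otherwise the right sides exceed one.

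By a union bound over the position of the maximum, the event $\{t/2<M\le t\}$ with $t\le\eta$ contributes at most $Ct^{-\alpha-2}\Delta(t)$ times $np(x)$, respectively $\lambda$, to the two probabilities. The sum of $t^{-\alpha-2}\Delta(t)$ over $t=\eta2^{-j}>\delta^2$, $j\ge0$, is $O(\e^K)$.

The event $\{M\le\delta^2\}$ contributes at most $\Delta(\delta^2)$ to the second probability. For the first, split the sum into two halves. One of them is at least $1/2$, and the other must then take a prescribed value. By \eqref{eq:llt}, the contribution is $O(\Delta(\delta^2)/a_n)$. Since $a_nnp(x)\asymp\delta\lambda$, it suffices that $e^{-c/\delta^2}\lesssim\delta^{K+1}\lambda$. For $\alpha<2$, this follows from $\lambda\gtrsim\delta^2$. For $\alpha\ge2$, it follows from $\lambda\gtrsim(\delta/n)^{\alpha+1}$ and \eqref{eq:range}.
\end{proof}

\noindent\textbf{The density of the bulk.} For $y\in\Z^n$, let $w(y)$ be the number of preimages of $y$ under $T$, divided by $n$. Then $0\le w\le1$. Moreover, $w=1$ if $u_n>\max_{i\le m}u_i$, and $w=0$ if $u_n<\max_{i\le m}u_i$. On $\{S_n-b_n=x\}$ we have $u_n=1-s$. With this value of $u_n$,
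\begin{equation}\label{eq:density}
\beta_{x,n}=\frac{\Phi}{\E\Phi}\,\mu^{\otimes m},\qquad
\Phi=f(s)\,w,\qquad f(u)=\frac{p(\bar b+x(1-u))}{p(\bar b+x)} .
\end{equation}
The function $f$ converges to $(1-u)^{-1-\alpha}$ uniformly on $(-\infty,u_0]$ for every $u_0<1$. So $\Phi$ is bounded on $\{s<1-\eta\}$, while Lemma \ref{lem:nojump} gives $\E[\Phi;s\ge1-\eta]\lesssim\e^K$. Hence, for each $K$ and every sufficiently large constant $C_0$,
\begin{equation}\label{eq:Phitail}
\E(\Phi-C_0)^+\lesssim\e^K .
\end{equation}
Since $\Phi\to1$ in probability, we recover the known relation
\begin{equation}\label{eq:norm}
\E\Phi=\frac{\P(S_n-b_n=x)}{np(\bar b+x)}\to1 .
\end{equation}
Write $(a)_j=a(a+1)\cdots(a+j-1)$. If $L$ is smooth, then for each $j$,
\begin{equation}\label{eq:smooth}
\frac{f^{(j)}(u)}{f(u)}=\frac{(1+\alpha)_j}{(1-u)^j}\,(1+o(1))\qquad\text{uniformly in }u\le3/4 .
\end{equation}

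\noindent\textbf{Blocks.} A \emph{block} is a string of consecutive coordinates, of length asymptotic to $n/3$ or to $n$. Its entries and its sum always refer to the variables $u_i$. Let $\kappa=K_0\delta$.
\begin{itemize}
\item A block is \emph{tame} if all its entries are at most $1/4$. This has probability $1-O(\lambda)$.
\item It is \emph{quiet} if all its entries are at most $\kappa$ and its sum lies in $[-\kappa,\kappa]$. We fix $K_0\ge1$ so large that this has probability at least $1/2$, and we write $A$ for the set of quiet blocks.
\item It has a \emph{jump} $u$ if one entry equals $u>\kappa$ and the other entries form a quiet block. If these have sum $s'$, we call $1-2u-s'$ the \emph{gap}.
\end{itemize}
In \eqref{eq:density}, we have $w=0$ if the sum of the bulk outside a block exceeds the gap of that block. We have $w=1$ if this sum is smaller than the gap and the jump is the largest entry of the bulk.

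Let $B(I)$ be the set of blocks with a jump in $I$, and let $W(I)$ be the set of blocks with a jump whose gap lies in $I$. Conditioning on the quiet part gives
\begin{equation}\label{eq:blocks}
\P\big(B([at,bt])\big)\asymp q_t:=nG(tx),\qquad\qquad \P(W(I))\asymp\lambda|I| ,
\end{equation}
for fixed $1<a<b$, for $t\ge\kappa$, and for intervals $I\subset(0,1/10]$ of length $|I|\ge\delta$.

For $\alpha\le1$, we use the scales $\T=\{16^j\kappa:j\ge1\}\cap(0,1/100]$ and the sets $B_t=B([2t,3t])$. Since $nG(a_n)\asymp1$ in this case, regular variation gives
\begin{equation}\label{eq:scales}
\sum_{t\in\T}q_t\lesssim1,\qquad\sum_{t\in\T}tq_t\asymp\e,\qquad t^3q_t\lesssim\lambda\quad\text{for }t\in\T .
\end{equation}

\subsection{Proof of the upper bound in Theorem \ref{thm:main}}

Let $L$ be smooth.

\medskip\noindent\textbf{1. The mixture.} By \eqref{eq:smooth}, $f^{(j)}(0)$ tends to $(1+\alpha)_j$, the $j$-th moment of the Gamma law with shape $1+\alpha$. The $k$-point Gauss quadrature of this law has positive weights and distinct nodes, and it reproduces the moments of order less than $2k$. At these weights and nodes, the Jacobian of the map $(\gamma_l,\tau_l)_{l\le k}\mapsto(\sum_l\gamma_l\tau_l^j)_{0\le j<2k}$ is a nonzero multiple of a confluent Vandermonde determinant. By the inverse function theorem, there are $\gamma_l,\tau_l$, converging to the Gauss weights and nodes, such that
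\[
\psi(u)=\sum_{l=1}^k\gamma_le^{\tau_lu}\qquad\text{satisfies}\qquad\psi^{(j)}(0)=f^{(j)}(0)\quad\text{for }0\le j<2k .
\]
In particular, $\sum\gamma_l=1$. The function $g=\log(f/\psi)$ vanishes to order $2k$ at zero. By \eqref{eq:smooth}, each of its derivatives of positive order is bounded on $(-\infty,3/4]$, uniformly in $n$. Hence
\begin{equation}\label{eq:g}
|g(u)|\lesssim|u|^{2k},\qquad|g'(u)|\lesssim\hat u^{2k-1},\qquad|g''(u)|\lesssim\hat u^{2k-2}\qquad\text{for }u\le3/4 .
\end{equation}
Define
\begin{equation}\label{eq:h}
\theta_l(u)=\frac{\gamma_le^{\tau_lu}}{\psi(u)},\qquad
h_l(u)=\frac{\theta_l(u)}{\gamma_l}\,f(u)\1\{u<1/2\},\qquad
\Psi=\sum_{l=1}^k\gamma_l\prod_{i\le m}h_l(u_i).
\end{equation}
The law $(\Psi/\E\Psi)\mu^{\otimes m}$ is a mixture of $k$ i.i.d.\ laws. Its distance to $\beta_{x,n}$ is at most $\E|\Phi-\Psi|/\E\Phi$. By \eqref{eq:norm}, it suffices to prove
\begin{equation}\label{eq:goal}
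\E|\Phi-\Psi|\lesssim\e^{2k}+\e\lambda .
\end{equation}

\medskip\noindent\textbf{2. Large values.} The function $h_l$ is bounded, and $\log h_l(u)=\tau_lu+O(u^2)$ near zero. So $h_l\le e^{\ell_l}$, where $\ell_l(u)=\tau_lu\1\{|u|\le1\}+C\hat u^2$. The function $\ell_l$ is bounded, and \eqref{eq:trunc2} gives $n|\E\ell_l(u_1)|+n\E\ell_l(u_1)^2\lesssim\e$. Hence $\E\prod_ih_l(u_i)^2\lesssim1$, and \eqref{eq:bennett} gives
\[
\P\Big(\prod_{i\le m}h_l(u_i)>e^y\Big)\le(C\e)^{cy}\qquad\text{for }y\ge1 .
\]
By the Cauchy--Schwarz inequality and \eqref{eq:Phitail}, we can fix $C_0$ such that
\[
\E(\Psi-C_0)^++\E(\Phi-C_0)^+\lesssim\e^{2k}.
\]
It remains to compare $\Phi\wedge C_0$ with $\Psi\wedge C_0$.

\medskip\noindent\textbf{3. The comparison.} Let $D=\{|2u_*-1|\le R\le1/10\}$. Since $R_1$ is independent of $u_1$, and $u_1$ lives on a lattice of mesh $1/x\le\delta$, Lemma \ref{lem:moments} gives
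\begin{equation}\label{eq:D}
\P(D)\le m\,\P\big(|2u_1-1|\le R_1\le1/10\big)\lesssim\lambda\,\E[\hat R_1+1/x]\lesssim\lambda\e .
\end{equation}
Suppose that $R\le1/10$ and that $D$ fails. If $2u_*>1+R$, then $1-s<u_*$ and $u_*>1/2$, so $\Phi=\Psi=0$. Otherwise
\begin{equation}\label{eq:good}
R\le1/10\qquad\text{and}\qquad 2u_*<1-R .
\end{equation}
Then $1-s>(1-R)/2>\max_{i\le m}u_i$. Hence $\Phi=\psi(s)e^{g(s)}$ and $\Psi=\psi(s)\exp(\sum_ig(u_i))$. By \eqref{eq:g},
\[
\Big|\log\frac\Phi\Psi\Big|\le|g(s)-g(u_*)|+\sum_{i\ne*}|g(u_i)|\lesssim RU^{2k-1}.
\]
Now use $|a\wedge C_0-b\wedge C_0|\le C_0|\log(a/b)|$ on \eqref{eq:good}, and the trivial bound $C_0$ on $D\cup\{R>1/10\}$. We obtain, everywhere,
\[
|\Phi\wedge C_0-\Psi\wedge C_0|\lesssim\hat RU^{2k-1}+\1_D .
\]
By Lemma \ref{lem:moments} and \eqref{eq:D}, the mean of the right side is $O(\e\m_{2k-1}+\e\lambda)$. In view of \eqref{eq:mj}, this proves \eqref{eq:goal} unless $\alpha=2k-1\ge3$.

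\medskip\noindent\textbf{4. The case $\alpha=2k-1\ge3$.} Here $\m_{2k-1}$ may be too large by a slowly varying factor, so we cancel the leading term of $g(s)-g(u_*)$. As $k\ge2$, there are bounded numbers $\zeta_l$ with $\sum\gamma_l\zeta_l=0$ and $\sum\gamma_l\zeta_l\tau_l=1$. In the definition of $h_l$, replace $\theta_l(u)$ by the probability vector $\tilde\theta_l(u)\propto\theta_l(u)e^{\zeta_lg'(u)}$. Since $\theta_l(u)=\gamma_l+O(\hat u)$, we have for $u\le3/4$
\[
\log\frac{\tilde\theta_l(u)}{\theta_l(u)}=\zeta_lg'(u)+O(\hat u^{2k}),\qquad
\tilde\theta_l(u)-\theta_l(u)=\gamma_l\zeta_lg'(u)+O(\hat u^{2k}).
\]
Thus $\log h_l(u)=\tau_lu+\zeta_lg'(u)+O(u^{2k})$ for $|u|\le1/10$, and Step 2 still applies.

Assume \eqref{eq:good} and put $s'=s-u_*$. We have $\sum_{i\ne*}g'(u_i)=O(R^{2k-1})$ and $\sum_l\tilde\theta_l(u_*)e^{\tau_ls'}\zeta_l=O(U)$. Therefore
\[
\frac{\Psi}{f(u_*)}=\sum_l\tilde\theta_l(u_*)e^{\tau_ls'}+O(R^{2k-1}U).
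\]
The differences $\tilde\theta_l-\theta_l$ sum to zero, so
\[
\sum_l(\tilde\theta_l-\theta_l)(u_*)\,e^{\tau_ls'}=\sum_l(\tilde\theta_l-\theta_l)(u_*)\,(e^{\tau_ls'}-1)=g'(u_*)s'+O(RU^{2k}+R^2U^{2k-1}).
\]
On the other hand, by \eqref{eq:g},
\[
\frac{\Phi}{f(u_*)}=e^{g(s)-g(u_*)}\sum_l\theta_l(u_*)e^{\tau_ls'}=\sum_l\theta_l(u_*)e^{\tau_ls'}+g'(u_*)s'+O(R^2U^{2k-2}).
\]
As $f(u_*)$ is bounded, we obtain as before
\[
|\Phi\wedge C_0-\Psi\wedge C_0|\lesssim\hat RU^{2k}+\hat R^2U^{2k-2}+\1_D .
\]
The mean of the right side is $O(\m_1\m_{2k}+\m_2\m_{2k-2}+\e\lambda)$. Since $2\le2k-2<\alpha<2k$, the bounds \eqref{eq:mj} give \eqref{eq:goal}.

\medskip\noindent\textbf{5. Arbitrary mixtures.} If $\alpha<2$, then $\e^3\lesssim\lambda$, so $d_\infty\le d_2\lesssim\e\lambda$. If $\alpha\ge2$ and $x\ge n^{1/2+\eta}$, then $\e\lesssim x^{-c}$ and $\lambda\gtrsim x^{-\alpha-1}$. So $d_\infty\le d_k\lesssim\e\lambda$ for a sufficiently large fixed $k$. \qed

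\subsection{Proof of Theorem \ref{thm:anyL}}\label{sec:lower}

Cut the bulk into three blocks $Y_0,Y_1,Y_2$, where $Y_1$ and $Y_2$ have length $r=\lfloor m/3\rfloor$. Given a bounded function $\xi\ge0$ and a law $Q$ on $\Z^m$, define a bilinear form on bounded functions of $r$ coordinates by
\[
Q\langle\chi,\chi'\rangle=\int\xi(Y_0)\chi(Y_1)\chi'(Y_2)\dd Q .
\]
If $Q$ is a mixture of i.i.d.\ laws, this form is positive semidefinite. If $Q$ has at most $k$ components, the form has rank at most $k$. We show that $\beta_{x,n}$ violates both properties by the required amounts. Write
\[
\langle\chi,\chi'\rangle=\E[\Phi\,\xi(Y_0)\chi(Y_1)\chi'(Y_2)].
\]
By positivity and \eqref{eq:norm}, if $\xi$ and $\sum_j|\chi_j|$ are bounded uniformly in $n$, then
\begin{equation}\label{eq:psd}
-\sum_j\langle\chi_j,\chi_j\rangle\le C\,d_\infty(x,n).
\end{equation}

\medskip\noindent\textbf{1. Two further jumps.} Let $\xi=\1_A$ and $B=B([0.35,0.4])$, so that $\P(B)\asymp\lambda$. Let $Y_0$ be quiet. If $Y_1,Y_2\in B$, then $1-s\le0.3+3\kappa<0.35$, so $\Phi=0$. If one of $Y_1,Y_2$ is quiet and the other lies in $A\cup B$, then $w=1$ and $\Phi\asymp1$. For $\chi=\1_B-\sigma\lambda\1_A$ with $\sigma>0$, we get
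\[
\langle\chi,\chi\rangle\le-c\sigma\lambda^2+C\sigma^2\lambda^2 .
\]
Taking $\sigma$ small, we conclude from \eqref{eq:psd} that $d_\infty\gtrsim\lambda^2$.

\medskip\noindent\textbf{2. A near tie for the maximum.} Let $\xi$ be the indicator of $W((8\delta,10\delta))$, so that $\E\xi(Y_0)\asymp\delta\lambda$. Let $A_1$ and $A_2$ be the sets of tame blocks with sum in $[\delta,2\delta]$ and in $[5\delta,6\delta]$, respectively. Their probabilities are bounded below, so
\[
\chi=\frac{\1_{A_2}}{\P(A_2)}-\frac{\1_{A_1}}{\P(A_1)}
\]
is bounded. Suppose that $\xi(Y_0)=1$ and $Y_1,Y_2\in A_1\cup A_2$. If both blocks lie in $A_2$, their total sum exceeds the gap of $Y_0$, so $\Phi=0$. In the other three cases, their total sum is smaller than the gap and $s=1/2+O(\delta)$, so $\Phi=2^{1+\alpha}+o(1)$. Hence
\[
\langle\chi,\chi\rangle=-\big(2^{1+\alpha}+o(1)\big)\,\E\xi(Y_0),
\]
and \eqref{eq:psd} gives $d_\infty\gtrsim\delta\lambda$. This proves the first claim of the theorem.

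\medskip\noindent\textbf{3. A Hankel matrix.} Let $\xi=\1_A/\P(Y_0\in A)$, and put $\ell=\lceil a_n\rceil$, $h=\ell/x\sim\delta$ and $j_0=\lceil r\bar b+a_n\rceil$. For a block $Y$, let $\Sigma(Y)\in\Z$ be the sum of its unscaled coordinates $X_i$. Let $E_j$ be the set of tame blocks of length $r$ with $\Sigma=j$. By \eqref{eq:llt}, the probability that $\Sigma=j$ and the block is not tame is $O(\lambda/a_n)$. So $\P(E_j)\gtrsim1/a_n$ for $j_0\le j<j_0+(k+1)\ell$. The functions
\[
e_i=\frac1\ell\sum_{j=j_0+i\ell}^{j_0+(i+1)\ell-1}\frac{\1_{E_j}}{\P(E_j)},\qquad
\chi_i=\sum_{l=0}^i(-1)^{i-l}\binom il e_l,\qquad 0\le i\le k,
\]
are therefore bounded uniformly in $n$. Under $e_i\mu^{\otimes r}$, the sum $\Sigma$ is uniform on $j_0+i\ell+\{0,\dots,\ell-1\}$.

Let $\Xi$ have the law of $S_m-b_n$ under $\xi(Y_0)e_0(Y_1)e_0(Y_2)\mu^{\otimes m}$. Then $|\Xi|\lesssim a_n$. For points $z$ of the grid $1+h\Z$ in a neighbourhood of $[1,2]$, define
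\[
D_0(z)=\frac{\E\,p(xz-\Xi)}{p(x)},\qquad D_{j+1}(z)=\frac{D_j(z-h)-D_j(z)}{h}.
\]
We apply the same test functions to $\beta_{xz,n}$ for every grid point $z\in[1,2]$. On their support, the last coordinate is the strict maximum. Hence
\begin{equation}\label{eq:hankel}
\beta_{xz,n}\langle\chi_i,\chi_j\rangle=\frac{np(x)}{\P(S_n-b_n=xz)}\,h^{i+j}D_{i+j}(z),\qquad0\le i,j\le k .
\end{equation}
The first factor is $\asymp1$ uniformly in $z$, because \eqref{eq:norm} holds along every sequence satisfying \eqref{eq:range}.

Let $H(z)=(D_{i+j}(z))_{0\le i,j\le k}$. If $H(z)\ge cI$ as a quadratic form, then the matrix \eqref{eq:hankel} is at least $c'h^{2k}I$. If $Q$ has at most $k$ components, the matrix $(Q\langle\chi_i,\chi_j\rangle)$ has a null vector, and its entries differ from those of \eqref{eq:hankel} by $O(\norm{\beta_{xz,n}-Q})$. Thus
\begin{equation}\label{eq:rank}
H(z)\ge cI\qquad\Longrightarrow\qquad d_k(xz,n)\gtrsim\delta^{2k}.
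\end{equation}

\medskip\noindent\textbf{4. Finding a good point.} Let $F_j(z)=(1+\alpha)_jz^{-1-\alpha-j}$. The matrix $(F_{i+j}(z))$ is the moment matrix of the measure $t^\alpha e^{-zt}\dd t/\Gamma(1+\alpha)$ on $(0,\infty)$. It is therefore positive definite, uniformly in $z\in[1,2]$. Regular variation gives $D_0\to F_0$ uniformly. By summation by parts,
\begin{equation}\label{eq:weak}
h\sum_z\varphi(z)D_j(z)\to\int\varphi(z)F_j(z)\dd z\qquad\text{for all }j\ge0\text{ and }\varphi\in C_c^\infty(1,2).
\end{equation}
For arbitrary $L$, the differences $D_j$ need not converge pointwise. We show that a good approximation by mixtures would force enough convergence.

Suppose that the second claim of the theorem fails, so that the maximum there is $o(\delta^{2k})$ along some sequence. Mixtures of i.i.d.\ laws satisfy $Q\langle\chi_k,\chi_k\rangle\ge0$. So \eqref{eq:hankel} gives $D_{2k}\ge-o(1)$ uniformly on the grid in $[1,2]$. Consequently,
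\[
D_{2k-1}(z)\ge D_{2k-1}(z')-o(1)\qquad\text{uniformly in }1\le z<z'\le2 .
\]
Up to $o(1)$, each value of $D_{2k-1}$ thus lies between its averages against narrow bump functions placed on either side. By \eqref{eq:weak} and the continuity of $F_{2k-1}$, we get $D_{2k-1}\to F_{2k-1}$ locally uniformly in $(1,2)$.

If $D_{j+1}$ is locally bounded, then $D_j$ is locally Lipschitz, uniformly in $n$, and \eqref{eq:weak} again gives locally uniform convergence. By downward induction, $D_j\to F_j$ locally uniformly for all $j<2k$.

Finally, apply \eqref{eq:weak} with $j=2k$ and a fixed nonzero $\varphi\ge0$. It provides grid points $z_n$ in the support of $\varphi$ with $D_{2k}(z_n)\ge F_{2k}(z_n)-o(1)$. Since $D_{2k}$ occurs in $H$ only as the last diagonal entry,
\[
H(z_n)\ge\big(F_{i+j}(z_n)\big)_{i,j}-o(1)I\ge cI .
\]
By \eqref{eq:rank}, this is a contradiction. The last sentence of the theorem follows because $\e\asymp\delta$ for $\alpha>1$ and $\e\asymp\lambda$ for $\alpha<1$. \qed

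\subsection{Proof of the lower bound in Theorem \ref{thm:main}}

Let $L$ be smooth. The mean value theorem for finite differences gives $D_j(1)\to F_j(1)$ for every $j$. So \eqref{eq:rank} applies at $z=1$, and $d_k(x,n)\gtrsim\delta^{2k}$. Together with the first claim of Theorem \ref{thm:anyL}, this settles the case $\alpha\ne1$.

Now let $\alpha=1$. Then all scales $t\in\T$ can contribute to $\e$. As $\e^3\lesssim\lambda$, it suffices to prove $d_\infty\gtrsim\e\lambda$ and $d_1\gtrsim\e^2$. We take $\xi=\1_A$, and we recall that $\kappa\le t/16$ for $t\in\T$.

\medskip\noindent\textbf{1. Arbitrary mixtures.} Let $B_t'=B([8t,9t])$ and $W_t=W((t/2,t])$. The sets $A$ and $B_t,B_t',W_t$, $t\in\T$, are pairwise disjoint. Let $s_1$ be the sum of $Y_1$, and choose $\vartheta_t$ such that
\[
\E[s_1\mid Y_1\in B_t]=\vartheta_t\,\E[s_1\mid Y_1\in B_t']+(1-\vartheta_t)\,\E[s_1\mid Y_1\in A].
\]
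Then $0<\vartheta_t\le(3t+2\kappa)/(8t-2\kappa)\le1/2$. Put
\[
\phi_t=\1_{B_t}-\vartheta_t\frac{\P(B_t)}{\P(B_t')}\1_{B_t'}-(1-\vartheta_t)\frac{\P(B_t)}{\P(A)}\1_A .
\]
This function satisfies $\E\phi_t(Y_1)=\E[s_1\phi_t(Y_1)]=0$ and $\E|\phi_t(Y_1)|\lesssim q_t$. We make three observations, each with $Y_0$ quiet.

First, if $Y_1$ and $Y_2$ lie in the support of $\phi_t$, then $\Phi=f(s)$, and both block sums are at most $10t$ in modulus. Terms that are affine in either block sum contribute nothing. So Taylor's formula in both sums and the bound on $f^{(4)}$ give $|\langle\phi_t,\phi_t\rangle|\lesssim t^4q_t^2$.

Second, if $Y_1,Y_2\in W_t$, then $\Phi=0$.

Third, let one of $Y_1,Y_2$ lie in $W_t$. If the other lies in $B_t\cup B_t'$, then $\Phi=0$, because $2t-2\kappa>t$. If the other is quiet, then $\Phi\asymp1$, because $2\kappa<t/2$. By \eqref{eq:blocks}, both $\langle\1_{W_t},\phi_t\rangle$ and $\langle\phi_t,\1_{W_t}\rangle$ are at most $-c\lambda tq_t$.

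Let $\chi_t=\1_{W_t}+\sigma\phi_t$. For a small constant $\sigma>0$, the last bound in \eqref{eq:scales} gives
\[
\langle\chi_t,\chi_t\rangle\le-c\sigma\lambda tq_t+C\sigma^2t^4q_t^2\le-c'\lambda tq_t .
\]
By disjointness and \eqref{eq:scales}, the function $\sum_t|\chi_t|$ is bounded. So \eqref{eq:psd} gives $d_\infty\gtrsim\lambda\sum_ttq_t\asymp\lambda\e$.

\medskip\noindent\textbf{2. One component.} Let $B=\bigcup_{t\in\T}B_t$. Let $s_0$ be the sum of $Y_0$, and put $\bar f(y)=\E[f(s_0+y);Y_0\in A]$. By \eqref{eq:smooth}, we have $\bar f\asymp1$ and $(\log\bar f)''\ge c$ on $[-1/4,1/4]$. If $a,a'$ are sums of blocks in $A$ and $b,b'$ are sums of blocks in $B$, it follows that
\[
\bar f(a+a')\bar f(b+b')-\bar f(a+b')\bar f(b+a')\ge c\,(b-a)(b'-a').
\]
Integrating over four independent blocks, we obtain
\[
\langle\1_A,\1_A\rangle\langle\1_B,\1_B\rangle-\langle\1_A,\1_B\rangle\langle\1_B,\1_A\rangle\gtrsim\Big(\sum_{t\in\T}tq_t\Big)^2\asymp\e^2 .
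\]
By \eqref{eq:norm}, the same bound holds for the form $\beta_{x,n}\langle\cdot,\cdot\rangle$. For a product law $Q$, the corresponding determinant vanishes. All entries are probabilities, so the two determinants differ by at most $4\norm{\beta_{x,n}-Q}$. Hence $d_1\gtrsim\e^2$. \qed

\begin{remark}
For comparison, we check that $\norm{\beta_{x,n}-\mu^{\otimes m}}\asymp\e$ when $L$ is smooth. The upper bound follows from $|\Phi\wedge C_0-1|\lesssim U$, Lemma \ref{lem:moments} and \eqref{eq:Phitail}. For the lower bound, it suffices that $\E|\Phi-\Phi'|\gtrsim\e$ for an independent copy $\Phi'$. If $\alpha>1$, this holds because $(\Phi-1)/\delta$ converges in law to $(1+\alpha)Z$. If $\alpha\le1$, regard the bulk as one block. Then $\Phi\le f(\kappa)$ on $A$ and $\Phi\ge f(\kappa)+ct$ on $B_t$, and \eqref{eq:scales} applies.
\end{remark}

\subsection{Proof of Theorem \ref{thm:tail}}

In this subsection $u_n$ is again a free coordinate. We have $\Pi_{x,n}=(\Theta/\E\Theta)\mu^{\otimes n}$ with $\Theta=w\1\{s+u_n>1\}$. Since $\norm{\nu_x-\nu_{x+\bar b}}=o(\delta)$, we may replace $\mu^{\otimes m}\otimes\nu_x$ by the law with density proportional to $\Theta_0=\1\{u_n>1\}$.

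\medskip\noindent\textbf{1. The upper bound.} Let $\eta=1/16$ and $\Theta_1=\1\{u_n>(1-s)\vee\eta\}$. By Lemma \ref{lem:nojump} with $K=2$,
\begin{equation}\label{eq:Theta}
\E|\Theta-\Theta_1|\le\E[\Theta;u_n\le\eta]+\P\Big(u_n>\eta,\ \max_{i\le m}u_i>\eta\Big)\lesssim G(x)(\e^2+\lambda).
\end{equation}
Furthermore, $\E[\,|\Theta_1-\Theta_0|\mid s]\lesssim G(x)(\hat s+1/x)$. So Lemma \ref{lem:moments} gives $\E|\Theta-\Theta_0|\lesssim\e\,\E\Theta_0$, which proves the upper bound in \eqref{eq:tail}.

Let $\alpha>1$. Then $\e^2+\lambda=o(\delta)$. By Lemma \ref{lem:moments} with $1<j<\alpha$, the variables $\hat s/\delta$ are uniformly integrable. Moreover, $s/\delta$ converges in law to $Z$, and for $s=O(\delta)$,
\[
\E\big[(\Theta_1-\Theta_0)^\pm\,\big|\,s\big]=\alpha G(x)\big(s^\pm+o(\delta)\big).
\]
Hence $\E(\Theta-\Theta_0)^\pm\sim\alpha\delta G(x)\E Z^\pm$. As $\E Z^+=\E Z^-$, we get $\E\Theta=(1+o(\delta))\E\Theta_0$. The distance is therefore asymptotic to $\frac\alpha2\delta\,\E|Z|$.

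\medskip
For the lower bounds, let $d=\norm{\Pi_{x,n}-Q\otimes\nu}$. We may assume $d\lesssim\e$. Taking marginals and using Step 1, we then have
\begin{equation}\label{eq:marg}
\norm{Q-\mu^{\otimes m}}+\norm{\nu-\nu_x}\lesssim\e .
\end{equation}

\medskip\noindent\textbf{2. The lower bound for $\alpha\le1$.} Regard the bulk as one block. If it lies in $B_t$ and $1-t<u_n\le1-t/2$, then $\Theta=1$ and $u_n\le1-\kappa$. By \eqref{eq:blocks} and \eqref{eq:scales},
\[
\Pi_{x,n}(u_n\le1-\kappa)\gtrsim\sum_{t\in\T}tq_t\asymp\e .
\]
The event $\{s\le\kappa,\ u_n\le1-\kappa\}$ has probability zero under $\Pi_{x,n}$. By \eqref{eq:marg}, $Q(s\le\kappa)\ge1/3$. Hence $d\ge\frac13\nu(u_n\le1-\kappa)\ge\frac13(c\e-d)$, so $d\gtrsim\e$.

\medskip\noindent\textbf{3. The lower bound for $\alpha>1$.} Let $F$ be the distribution function of $Z$, which is continuous and takes values in $(0,1)$. Put $\vartheta=F(0)$ and $z=(1-u_n)/\delta$. For fixed $J>0$, define
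\[
\varphi=v(z)\big(F(z)-\1\{s/\delta\le z\}\big),\qquad
v(z)=\min\Big\{\frac{\vartheta}{F(z)},\frac{1-\vartheta}{1-F(z)}\Big\}\1\{|z|\le J\}.
\]
The function $\varphi$ takes values in $[\vartheta-1,\vartheta]$, an interval of length one. So its integrals under $\Pi_{x,n}$ and under $Q\otimes\nu$ differ by at most $d$.

By \eqref{eq:marg}, the distribution function of $s/\delta$ under $Q$ converges uniformly to $F$, and $\nu(|z|\le J)=O(\delta)$. Hence $\int\varphi\dd(Q\otimes\nu)=o(\delta)$.

To integrate under $\Pi_{x,n}$, we replace $\Theta$ by $\Theta_1$, which costs $o(\delta)$ by \eqref{eq:Theta}. For $|z|\le J$, we have $\Theta_1=\1\{s/\delta>z\}$. Under $\P$, the variable $z$ is independent of $s$ and lives on a grid of mesh $1/a_n$. Each grid point in $[-J,J]$ has probability $(1+o(1))\alpha\delta G(x)/a_n$. Thus
\[
\frac1{\alpha\delta}\int\varphi\dd\Pi_{x,n}\to\int_{-J}^Jv\,F\,(1-F)\dd z
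=\vartheta\int_0^J(1-F)\dd z+(1-\vartheta)\int_{-J}^0F\dd z .
\]
As $J\to\infty$, the right side tends to $\vartheta\E Z^++(1-\vartheta)\E Z^-=\frac12\E|Z|$. Hence $\liminf d/\delta\ge\frac\alpha2\E|Z|$, which matches Step 1. \qed

\end{document}
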